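\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}

\title{Instance-optimal deviation bounds and exact variance rates\\ for autoregressive processes with arbitrary poles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

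\begin{abstract}
We analyze the least squares estimator of a Gaussian autoregressive process of any order $p$, with no restriction on its poles. We show that a single banded determinant governs the problem at every sample size and accuracy. One negative power of it bounds the deviation probability of least squares from above, and another bounds that of every estimator from below. Consequently, for every process, accuracy and confidence level, least squares is sample-optimal up to a factor $O(p^2\log 2p)$. We then turn to the variance. It is within a factor depending only on $p$ of the Cram\'er-Rao bound, uniformly over the closed stability region. At an unstable pole $\lambda$ of multiplicity $m$ it equals $|\lambda|^{-\beta N/m+o(N)}$, with $\beta=1$ for real poles and $\beta=2$ otherwise, and no uniformly consistent estimator has a better exponent. The deviation bound extends to ARX models and to log-concave sub-Gaussian noise.
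\end{abstract}

\section{Introduction}
\label{sec:intro}

Fitting an autoregressive (AR) model by least squares is a basic operation in system identification, signal processing and econometrics. Its asymptotic behavior is known for stable, marginally stable and unstable processes \cite{mann,laiwei,chanwei}. Two finite-sample questions are much less settled: how much data does a given process require, and could another method manage with less?

For order one, Gonz\'alez and Rojas \cite{gr1} bounded the deviation probability by the power $-1/4$ of a determinant, and integrated this bound to control the variance. In a sequel \cite{gr2} they treated stable processes of higher order by other means, and noted that the first argument does not carry over to several parameters. They left open variance bounds, sharp lower bounds, and extensions to ARX models and sub-Gaussian noise.

With several parameters, the error can point in a direction that depends on the data. For unstable processes a direct union bound over directions fails, because the sample covariance matrix does not concentrate and may be exponentially ill conditioned. For vector autoregressions this difficulty is real, and least squares can be inconsistent \cite{pm,sarkar}. We overcome it for scalar processes of any order through an exact identity for Gaussian Toeplitz matrices.

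Our contributions are the following:
\begin{itemize}
\item We prove that the determinant of \cite{gr1}, minimized over directions, controls the deviation probability for every order and every pole configuration. It also limits the performance of all estimators, and so it determines the sample complexity of each process up to a factor depending only on the order.
\item For poles in the closed unit disc, we obtain a deviation exponent that is free of the order, and we show that the Cram\'er-Rao bound is attained up to a factor that does not depend on the poles.
\item For each unstable pole, we find the exact exponential rate of the variance and prove that it is optimal.
\item We extend the deviation bound to ARX models and to a class of sub-Gaussian noises.
\end{itemize}

Section \ref{sec:prior} reviews the literature, Section \ref{sec:problem} sets up the problem, and Section \ref{sec:prelim} collects the tools. The general deviation bounds are in Section \ref{sec:general}. Sections \ref{sec:stable} and \ref{sec:unstable} treat non-explosive and unstable poles, Section \ref{sec:ext} gives the extensions, and Section \ref{sec:conclusions} concludes. The Facts used along the way are proved in Section \ref{sec:supp}.

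\section{Relation to prior work}
\label{sec:prior}

For AR(1) processes, large deviation rates were found in \cite{bercu}, exponential inequalities in \cite{bt,gr1}, and matching bounds on the sample complexity in \cite{simchowitz}. For higher dimensions, finite-sample upper bounds cover stable systems \cite{gr2,jp2}, non-explosive systems up to logarithmic factors \cite{simchowitz,tutorial}, and regular explosive systems \cite{faradonbeh,sarkar}. The constants in the explosive case depend on the Jordan form and on the distance of the explosive eigenvalues to the unit circle.

Jedra and Proutiere \cite{jp1} gave a problem-specific lower bound for arbitrary linear systems in terms of the Fisher information, and matched it for stable systems \cite{jp2}. We use their notion of optimality. Outside the stable regime their bound can be exponentially loose, as shown in Section \ref{sec:general}, and we replace it by one that is tight for every scalar autoregression.

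Mean square errors have been bounded for a fixed stable model through moments of the inverse sample covariance \cite{findley}, for marginally stable systems with logarithmic losses \cite{tu}, and with the order predicted by the central limit theorem for stable systems or many trajectories \cite{zhoutu}. For one unstable AR(1) trajectory, \cite{gr1} gives the rate $|\lambda|^{-2N/5}$. We know of no published determination of the variance exponent for higher orders. For stable models, several of these works have a better dependence on the dimension than ours. Our aim is sharpness in the poles, the sample size, the accuracy and the confidence level.

Two of our tools have precedents. The Carbery-Wright inequality was used for system identification in \cite{tu}, one direction at a time, whereas we apply it to a determinant. The combination of Wick's formula with Borchardt's identity comes from the work of Peres and Vir\'ag on Gaussian power series \cite{pv}.

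\section{Problem formulation}
\label{sec:problem}

Let $\theta\in\R^p$ be arbitrary, and let
\begin{equation}
\label{ar}
y_t=\theta_1y_{t-1}+\dots+\theta_py_{t-p}+e_t\quad(t\ge1),\qquad y_t=0\quad(t\le0),
\end{equation}
where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Put $A(z)=1-\sum_j\theta_jz^j$. The \emph{poles} are the $p$ roots of $z^pA(1/z)$. Let $\bX$ be the $N\times p$ matrix with entries $y_{t-j}$, let $e=(e_1,\dots,e_N)^\top$, and put $\bG=\bX^\top\bX$ and $S=\bX^\top e$. For $N\ge p+1$ the matrix $\bG$ is almost surely invertible, and the least squares estimate $\hat\theta_N$ has error
\[
\Delta:=\hat\theta_N-\theta=\bG^{-1}S .
\]
As in \cite{gr1}, variance means the second moment about the true value. The law of $\Delta$ does not depend on $\sigma$, and we take $\sigma=1$ in the proofs.

For a power series $f$, let $\bT(f)$ be the $N\times N$ lower triangular Toeplitz matrix whose first column is $(f_0,\dots,f_{N-1})^\top$. For $v\in\R^p$ put $V(z)=\sum_jv_jz^j$, so that $\bX v=\bT(V/A)e$. Define
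\[
\bR_N(v):=\sigma^{-2}\operatorname{cov}(\bX v),\qquad D_N(v):=\det(\bI+\bR_N(v)),\qquad \bGa_N:=\sigma^{-2}\,\E\bG .
\]
Here $\bGa_N$ is the Fisher information, and $v^\top\bGa_Nv=\tr\bR_N(v)$. Since $\det\bT(A)=1$, the quantity $D_N(v)$ is also the determinant of the banded matrix $\bT(A)^\top\bT(A)+\bT(V)^\top\bT(V)$.

We write $|\cdot|$ for the Euclidean norm. Errors are measured in an arbitrary nonzero seminorm $\|\cdot\|$, which may for instance select one coefficient. For $\cK\subset\R^p$ and $\varepsilon>0$, put
\[
\cD_N(\cK):=\inf_{v\in\cK}D_N(v),\qquad \cD_N(\varepsilon):=\inf_{\|v\|\ge\varepsilon}D_N(v)=\inf_{\|v\|=\varepsilon}D_N(v).
\]
For $p=1$, $\cD_N(\varepsilon)$ is the determinant evaluated in the proof of \cite[Theorem 2]{gr1}. Unless stated otherwise, $C$ denotes an absolute constant, and $C_p,c_p$ denote positive constants depending only on $p$. Their values may change from line to line.

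\section{Preliminaries: Gaussian determinants}
\label{sec:prelim}

The likelihood ratio of $\theta+v$ with respect to $\theta$ is $\ell_v=\exp(v^\top S-\tfrac12v^\top\bG v)$. Since $\bX v$ is a centered Gaussian vector,
\begin{equation}
\label{laplace}
\E\exp(-\tfrac s2v^\top\bG v)=\det(\bI+s\bR_N(v))^{-1/2},\qquad s\ge0 .
\end{equation}
Our first tool is the inequality of \cite{gr1} (see also \cite{bt}), applied along one fixed direction.

\begin{proposition}
\label{prop:fixed}
For every $v$, $\ \Pp(v^\top S\ge v^\top\bG v-1)\le 3D_N(v)^{-1/4}$.
\end{proposition}

\begin{proof}
We have $\exp\{\frac12(v^\top S-v^\top\bG v)\}=\ell_v^{1/2}\exp(-\frac14v^\top\bG v)$. By Cauchy-Schwarz, $\E\ell_v=1$ and \eqref{laplace}, its mean is at most $D_N(v)^{-1/4}$. Now apply Markov's inequality.
\end{proof}

\begin{proposition}[{\cite[Theorem 8]{cw}}]
\label{prop:cw}
Let $\xi$ be a random vector with a log-concave density, and let $h\neq0$ be a real polynomial of degree at most $k$. Then $\Pp\big(|h(\xi)|\le t^k\,\E|h(\xi)|\big)\le Ckt$ for all $t>0$.
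\end{proposition}

We will apply this to $h=\det\bG$, so we need a lower bound on $\E\det\bG$. The next identity supplies one with no loss. A standard complex Gaussian vector has independent circular entries of unit variance.

\begin{proposition}
\label{prop:identity}
Let $f_1,\dots,f_p$ be power series, let $\zeta\in\C^N$ be a standard complex Gaussian vector, and let $\bZ=[\bT(f_1)\zeta\ \cdots\ \bT(f_p)\zeta]$. Then
\begin{equation}
\label{identity}
\E\det(\bZ^*\bZ)=\det\E(\bZ^*\bZ).
\end{equation}
Consequently, the process \eqref{ar} with $\sigma=1$ satisfies $\E\det\bG\ge\det\bGa_N$ for all $\theta$ and $N$.
\end{proposition}

\begin{proof}
We may take the $f_j$ to be polynomials. Identify $x\in\C^N$ with $x(z)=\sum_{t=1}^Nx_tz^{t-1}$. For $0<r<1$, let $\bT_r(f)$ be the matrix of multiplication by $f$ modulo $z^N-r^N$. Since $\bT_r(f)\to\bT(f)$ as $r\to0$, it suffices to prove \eqref{identity} with $\bT_r$ in place of $\bT$.

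Let $w_1,\dots,w_N$ be the roots of $z^N=r^N$. The polynomial $\bT_r(f)x$ takes the value $f(w_k)x(w_k)$ at $w_k$. Put
\[
Q_{kl}:=\E\big[\overline{\zeta(w_k)}\zeta(w_l)\big]=\sum_{n=0}^{N-1}(\bar w_kw_l)^n=\frac{1-r^{2N}}{1-\bar w_kw_l}.
\]
Fourier inversion gives $x_{n+1}=N^{-1}\sum_kx(w_k)w_k^{-n}$. Hence the inner product is expressed by the same Cauchy matrix:
\[
x^*x'=\frac1{N^2}\sum_{k,l}\overline{x(w_k)}\,(\bar w_kw_l)^{1-N}Q_{kl}\,x'(w_l).
\]
With $\Psi_{kj}=w_k^{1-N}f_j(w_k)/N$, it follows that
\[
(\bZ^*\bZ)_{ij}=\sum_{k,l}\overline{\Psi_{ki}\zeta(w_k)}\,Q_{kl}\,\Psi_{lj}\zeta(w_l),\qquad \E(\bZ^*\bZ)=\Psi^*(\bQ\circ\bQ)\Psi,
\]
where $\circ$ is the entrywise product. By the Cauchy-Binet formula, with sums over index sets of size $p$,
\[
\det(\bZ^*\bZ)=\sum_{I,J}\overline{\det\Psi_I}\,\det\Psi_J\,\det\bQ_{IJ}\prod_{k\in I}\overline{\zeta(w_k)}\prod_{l\in J}\zeta(w_l).
\]
By Wick's formula, the product of Gaussian variables has mean $\per\bQ_{IJ}$. Borchardt's identity \cite{borchardt,pv} states that a square matrix $\mathbf M$ with entries $(1-x_iy_j)^{-1}$ satisfies $\det\mathbf M\per\mathbf M=\det(\mathbf M\circ\mathbf M)$. It applies to $\bQ_{IJ}$, and Cauchy-Binet again gives $\E\det(\bZ^*\bZ)=\det(\Psi^*(\bQ\circ\bQ)\Psi)$. This is \eqref{identity}.

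For the last claim, let $h(x)=\sum_\nu c_\nu x^\nu$ be a real homogeneous polynomial. The top-degree part of its Hermite expansion has the same coefficients $c_\nu$. Therefore
\begin{equation}
\label{hermite}
\E h(e)^2\ge\sum_\nu\nu!\,c_\nu^2=\E|h(\zeta)|^2 .
\end{equation}
Take $f_j=z^j/A$, so that $\E(\bZ^*\bZ)=\bGa_N$, and sum \eqref{hermite} over the $p\times p$ minors of $\bX$.
\end{proof}

\section{Deviation bounds for arbitrary poles}
\label{sec:general}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Consider the process \eqref{ar} with any $\theta\in\R^p$.
\begin{itemize}
\item[(a)] For all $N\ge p+1$ and all Borel sets $\cK$, $\ \Pp(\Delta\in\cK)\le Cp\,\cD_N(\cK)^{-1/(28p^2)}$. In particular, for all $\varepsilon>0$,
\begin{equation}
\label{upper}
\Pp(\|\hat\theta_N-\theta\|\ge\varepsilon)\le Cp\,\cD_N(\varepsilon)^{-\frac1{28p^2}} .
\end{equation}
\item[(b)] Let $\tilde\theta$ be any estimator based on $N\ge1$ samples, and let $\|v\|=\varepsilon$. Then one of the two points $\theta'=\theta\pm2v$ satisfies
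\begin{equation}
\label{lower}
\Pp_\theta(\|\tilde\theta-\theta\|\ge\varepsilon)+\Pp_{\theta'}(\|\tilde\theta-\theta'\|\ge\varepsilon)\ge\tfrac12D_N(v)^{-2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) We prove a more general statement, which is used again in Section \ref{sec:ext}. Suppose that $\bX$ has $d$ columns, that its entries are linear in a random vector with a log-concave density, and that $\E SS^\top=\E\bG=\bGa_N\succ0$. Suppose also that, for some $\rho\ge1$ and $\gamma>0$,
\begin{equation}
\label{hyp}
\E\det\bG\ge\rho^{-d}\det\bGa_N,\qquad \Pp(v^\top S\ge v^\top\bG v-1)\le3D_N(v)^{-\gamma}\quad\text{for all }v .
\end{equation}
We claim that
\begin{equation}
\label{general}
\Pp(\Delta\in\cK)\le Cd\rho^{1/3}\,\cD_N(\cK)^{-\gamma/(7d^2)} .
\end{equation}
For \eqref{ar}, the equality $\E SS^\top=\E\bG$ holds because $S$ is a sum of martingale differences. Propositions \ref{prop:fixed} and \ref{prop:identity} give \eqref{hyp} with $d=p$, $\rho=1$ and $\gamma=1/4$. Thus \eqref{general} implies (a).

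Change coordinates linearly so that $\bGa_N=\bI$. Let $M,\Lambda\ge1$, and take a maximal $1/(M\Lambda)$-separated subset of $\cK\cap\{|v|\le M\}$. By comparing volumes, it has at most $(3M^2\Lambda)^d$ points. Suppose that $\Delta\in\cK$, $|\Delta|\le M$ and $\tr\bG\le\Lambda$. Then one of these points $v$ is within $1/(M\Lambda)$ of $\Delta$, and
\[
v^\top S-v^\top\bG v=v^\top\bG(\Delta-v)\ge-1 .
\]
A union bound gives
\begin{equation}
\label{net}
\Pp(\Delta\in\cK,\ |\Delta|\le M,\ \tr\bG\le\Lambda)\le3(3M^2\Lambda)^d\,\cD_N(\cK)^{-\gamma}.
\end{equation}

It remains to find a value of $M$ that does not depend on the process. Fix $0<t<1$. The polynomial $\det\bG$ has degree $2d$. By Markov's inequality and Proposition \ref{prop:cw}, outside an event of probability at most $Cdt$,
\[
\tr\bG\le d/t,\qquad |S|^2\le d/t,\qquad \det\bG\ge t^{2d}\rho^{-d}.
\]
By the arithmetic-geometric mean inequality, the product of the $d-1$ largest eigenvalues of $\bG$ is then at most $3t^{1-d}$. So the smallest eigenvalue is at least $t^{3d-1}\rho^{-d}/3$, and
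\[
|\Delta|\le M:=3\sqrt d\,\rho^dt^{1/2-3d}.
\]
With $\Lambda=d/t$ we have $3M^2\Lambda=27d^2\rho^{2d}t^{-6d}\le(27\rho^2t^{-6})^d$. Hence
\[
\Pp(\Delta\in\cK)\le Cdt+3(27\rho^2t^{-6})^{d^2}\cD_N(\cK)^{-\gamma}.
\]
Choose $t=2\rho^{1/3}\cD_N(\cK)^{-\gamma/(7d^2)}$. If $t\ge1$, then \eqref{general} is trivial. Otherwise the last term is at most $3\cD_N(\cK)^{-\gamma/7}\le 2t$, and \eqref{general} follows.

(b) Let $H_\pm=\E\ell_{\pm2v}^{1/2}$ be the Hellinger affinities between $\Pp_\theta$ and $\Pp_{\theta\pm2v}$. Note that $\ell_{2v}\ell_{-2v}=\exp(-4v^\top\bG v)$. By Cauchy-Schwarz and \eqref{laplace},
\[
H_+H_-\ge\big(\E\exp(-v^\top\bG v)\big)^2=\det(\bI+2\bR_N(v))^{-1}\ge D_N(v)^{-2}.
\]
So $H^2\ge D_N(v)^{-2}$ for one of the signs. The events $\|\tilde\theta-\theta\|<\varepsilon$ and $\|\tilde\theta-\theta'\|<\varepsilon$ are disjoint. The left side of \eqref{lower} is therefore at least $\int\min(d\Pp_\theta,d\Pp_{\theta'})$, which is at least $H^2/2$ by Le Cam's inequality \cite[Lemma 2.3]{tsybakov}.
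\end{proof}

To convert these bounds into sample sizes we use Fact \ref{fact:super}, which states that
\begin{equation}
\label{super}
D_{N+N'}(v)\ge D_N(v)D_{N'}(v),\qquad D_{p+1}(v)\ge1+|v|^2/\alpha^2,\qquad \alpha:=1+\textstyle\sum_j|\theta_j| .
\end{equation}
In particular, the number $N_*(\theta,\varepsilon,\delta):=\min\{N:\cD_N(\varepsilon)\ge1/\delta\}$ is finite.

\begin{corollary}
\label{cor:sample}
Let $\theta\in\R^p$, $\varepsilon>0$ and $0<\delta\le1/16$. Suppose that an estimator based on $n$ samples satisfies $\Pp_{\theta'}(\|\tilde\theta-\theta'\|\ge\varepsilon)\le\delta$ whenever $\|\theta'-\theta\|\le2\varepsilon$. Then $n\ge N_*/4$. Conversely, least squares satisfies $\Pp_\theta(\|\hat\theta_N-\theta\|\ge\varepsilon)\le\delta$ for all $N\ge Cp^2\log(2p)N_*$.
\end{corollary}

\begin{proof}
By \eqref{lower}, $\cD_n(\varepsilon)\ge(4\delta)^{-1/2}\ge\delta^{-1/4}$, so \eqref{super} gives $\cD_{4n}(\varepsilon)\ge1/\delta$. For the converse, $N\ge kN_*$ implies $\cD_N(\varepsilon)\ge\delta^{-k}$. Use this in \eqref{upper} with an integer $k\ge28p^2(1+\log(Cp))$.
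\end{proof}

Thus an estimator designed for a neighborhood of one process, and for given $\varepsilon$, $\delta$ and $\sigma$, saves at most a factor $Cp^2\log(2p)$ in samples over least squares at that process. Some requirement on a neighborhood is needed, as in \cite{jp1}, to exclude the constant estimator $\theta$.

The lower bound of \cite{jp1} has $\tr\bR_N(v)$ where ours has $\log\det(\bI+\bR_N(v))$. The trace is always larger, and the difference can be great. For $p=1$, $\theta=2$ and fixed $\varepsilon$, the trace grows like $4^N$ and the log-determinant like $N$. The trace criterion then only demands of the order of $\log\log(1/\delta)$ samples, while the true order is $\log(1/\delta)$.

We also record a consequence of Theorem \ref{thm:main}(a) and \eqref{super}:
\begin{equation}
\label{crude}
\Pp(|\Delta|\ge\varepsilon)\le Cp\,(1+\varepsilon^2/\alpha^2)^{-\lfloor N/(p+1)\rfloor/(28p^2)} .
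\end{equation}
Hence least squares is consistent uniformly over bounded sets of parameters, and each moment of $|\Delta|$ is bounded for large $N$.

\section{Bounds for stable and marginally stable processes}
\label{sec:stable}

In the absence of unstable poles, the exponent in \eqref{upper} can be made independent of $p$ and close to the value $1/4$ of \cite{gr1}. Poles on the unit circle of any multiplicity are allowed.

\begin{theorem}
\label{thm:stable}
Suppose that all poles of \eqref{ar} lie in the closed unit disc, and let $N\ge100p^2$. Then $\Pp(\Delta\in\cK)\le C_p\,\cD_N(\cK)^{-1/5}$ for every Borel set $\cK$. Furthermore,
\begin{equation}
\label{crb}
\E\big[(\hat\theta_N-\theta)(\hat\theta_N-\theta)^\top\big]\preceq C_p\,\bGa_N^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Use coordinates in which $\bGa_N=\bI$. By Fact \ref{fact:turan},
\begin{equation}
\label{poly}
D_N(v)\ge(1+c_p|v|^2)^{50p}.
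\end{equation}
Let $\cK_0=\cK\cap\{|v|\le1\}$ and $\cK_j=\cK\cap\{2^{j-1}<|v|\le2^j\}$ for $j\ge1$. For nonempty $\cK_j$, put $\cD_j=\cD_N(\cK_j)$. Then $\cD_j\ge\cD_N(\cK)$ and $\cD_j\ge c_p4^{50pj}$.

The variable $\tr\bG$ is a nonnegative Gaussian quadratic form with mean $p$, so $\E\exp(\tr\bG/(4p))\le\sqrt2$. With $\Lambda_j=4p(1+\log\cD_j)$, this gives $\Pp(\tr\bG>\Lambda_j)\le1/\cD_j$. By \eqref{net},
\[
\Pp(\Delta\in\cK_j)\le\cD_j^{-1}+3(3\cdot4^j\Lambda_j)^p\,\cD_j^{-1/4}\le C_p\,4^{pj}\,\cD_j^{-1/25}\,\cD_j^{-1/5}\le C_p\,4^{-pj}\,\cD_N(\cK)^{-1/5},
\]
where a factor $\cD_j^{-1/100}$ has absorbed $\Lambda_j^p$. Summing over $j$ proves the first claim. Together with \eqref{poly}, it gives $\Pp(|\Delta|^2\ge x)\le C_p(1+c_px)^{-10p}$. Integrating over $x$ shows that $\E[\Delta^\top\bGa_N\Delta]\le C_p$ in the original coordinates, which implies \eqref{crb}.
\end{proof}

The matrix $\bGa_N^{-1}$ is the exact finite-sample Cram\'er-Rao bound. No stability margin enters \eqref{crb}, either in the constant or in the required sample size.

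\section{Variance for unstable processes}
\label{sec:unstable}

With unstable poles, the Cram\'er-Rao bound no longer predicts the variance, which can be dominated by the rare trajectories that fail to explode. Let $\lambda$ be a pole with $|\lambda|>1$ and multiplicity $m$. Put $w=1/\lambda$, and let $\beta=1$ if $\lambda$ is real and $\beta=2$ otherwise. For an estimate $\tilde\theta$ with polynomial $\tilde A$, we measure the error at $\lambda$ by
\[
J_\lambda(\tilde\theta):=\Big(\sum_{k=0}^{m-1}|\tilde A^{(k)}(w)|^2\Big)^{1/2}.
\]
This is a seminorm of $\tilde\theta-\theta$. It vanishes exactly when the fitted model has a pole of multiplicity at least $m$ at $\lambda$. We call a sequence of estimators \emph{uniformly consistent} if it converges in probability to the true parameter, uniformly over compact sets of pairs $(\theta,\sigma)\in\R^p\times(0,\infty)$.

\begin{theorem}
\label{thm:unstable}
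Let $\lambda$ be as above, with the other poles of \eqref{ar} arbitrary.
\begin{itemize}
\item[(a)] Least squares satisfies $\E J_\lambda(\hat\theta_N)^2=|\lambda|^{-\beta N/m+o(N)}$ as $N\to\infty$.
\item[(b)] There is $c_0=c_0(\theta)>0$ such that every uniformly consistent sequence of estimators satisfies $\Pp(J_\lambda(\tilde\theta_N)\ge c_0)\ge|\lambda|^{-\beta N/m-o(N)}$.
\item[(c)] If all poles are unstable, then
\begin{equation}
\label{rate}
\lim_{N\to\infty}\frac1N\log\E|\hat\theta_N-\theta|^2=-\min_\lambda\frac{\beta_\lambda}{m_\lambda}\log|\lambda| ,
\end{equation}
and no uniformly consistent sequence of estimators has a smaller lower limit.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $C$ may depend on $\theta$ and on the auxiliary constants $b$, $r$ and $\tau$, but not on $N$. We write $x(z)=\sum_{t=1}^Nx_tz^{t-1}$ for a vector $x$.

\emph{Upper bound in (a).} Let $V$ be the polynomial of $\Delta$, and put $s=\bX\Delta=\bT(V/A)e$. Since $s$ is an orthogonal projection of $e$, we have $|s|\le|e|$. Moreover,
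\begin{equation}
\label{jet}
V(z)e(z)-A(z)s(z)=z^NP(z),
\end{equation}
where $P$ has degree less than $p$ and coefficients bounded by $C(1+|\Delta|)|e|$. As $A$ vanishes to order $m$ at $w$, the derivatives of $V(z)e(z)$ of order less than $m$ at $w$ are at most $CN^m|w|^N(1+|\Delta|)|e|$. Those of $e(z)$ are at most $C|e|$, so those of $1/e(z)$ are at most $C|e|^{m-1}/|e(w)|^m$. We combine these by Leibniz's rule, and use also $J_\lambda(\hat\theta_N)\le C|\Delta|$, to get
\[
J_\lambda(\hat\theta_N)^2\le CN^{2m}(1+|\Delta|)^2(1+|e|)^{2m}\,U,\qquad U:=\min\Big\{1,\frac{|w|^{2N}}{|e(w)|^{2m}}\Big\}.
\]
For $N\ge2$, $e(w)$ is a Gaussian vector in $\R^\beta$ with covariance bounded from below. For $0<b<\beta/m\le2$ it follows that
\[
\E U\le|w|^{bN}\,\E|e(w)|^{-bm}\le C|w|^{bN}.
\]
For any $r>1$, H\"older's inequality, $U^r\le U$ and \eqref{crude} now give $\E J_\lambda(\hat\theta_N)^2\le CN^{3m}|w|^{bN/r}$ for large $N$. Let $r\to1$ and $b\to\beta/m$.

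\emph{Proof of (b).} The idea is to construct exponentially many alternative models. Each has one copy of $\lambda$ reflected into the unit disc, and each accounts for its own set of trajectories.

Let $x$ be close to $w$, and real if $\beta=1$. Let $\varphi_x$ be the real polynomial of degree $\beta$ with $\varphi_x(0)=\ 1$ that vanishes at $x$. Write $A=A_0\varphi_w^m$, and put $\varphi_*=\varphi_{1/\bar w}$. Then $\varphi_*$ has no zeros in the closed unit disc, and $|\varphi_w/\varphi_*|=|\lambda|^\beta$ on the unit circle.

Let $P_x$ be the real polynomial of degree less than $\beta$ that agrees with $\varphi_w^m(z)/z$ at the zeros of $\varphi_x$. Its coefficients are $O(|x-w|^m)$. Define
\[
g_x:=\frac{\varphi_w^m-zP_x}{\varphi_x},\qquad A_x:=A_0\,g_x\,\varphi_* .
\]
Then $g_x$ is a real polynomial of degree at most $\beta(m-1)$, with $g_x(0)=1$ and $g_x\to\varphi_w^{m-1}$ as $x\to w$. So $A_x$ is the polynomial of an AR($p$) parameter $\theta_x$. Its limit as $x\to w$ vanishes at $w$ to order exactly $m-1$. Hence $J_\lambda(\theta_x)\ge2c_0$ for some $c_0>0$ and all $x$ near $w$. Also,
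\begin{equation}
\label{split}
\frac A{A_x}=\frac{\varphi_x}{\varphi_*}+\psi_x,\qquad \psi_x:=\frac{zP_x}{g_x\varphi_*}.
\end{equation}

Fix $\tau>0$, put $\mu=|\lambda|\exp(\tau)$, and restrict $x$ to the ball
\[
|x-w|\le\eta_N:=|\lambda|^{-N/m}\exp(-2\tau N/m).
\]
All estimates below hold for large $N$, uniformly in $x$. Cauchy's estimate on the circle $|z|=1/\mu$ bounds the coefficients of $\psi_x$:
\begin{equation}
\label{psi}
|\psi_{x,t}|\le C\eta_N^m\mu^t=C\exp(-\tau N)\mu^{t-N}.
\end{equation}

Let $\Pp_x$ be the law of $y=(y_1,\dots,y_N)^\top$ under the parameter $\theta_x$ and the noise level $\sigma_*=|\lambda|^{-\beta}$. Regard $e=\bT(A)y$ and $\xi=\bT(A_x)y$ as functions of $y$. Then $e=\bT(A/A_x)\xi$, and under $\Pp_x$ the vector $\xi$ is white with variance $\sigma_*^2$. Define
\[
\mathcal A_x:=\big\{y:\ |\xi|^2\le2N\sigma_*^2,\ \ |e'(w)|\ge1/N,\ \ J_\lambda(\tilde\theta_N)\ge c_0\big\}.
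\]
We establish three properties of these events.

First, $\Pp_x(\mathcal A_x)\ge1/2$. The first condition holds with high probability by the law of large numbers, and the third by uniform consistency. For the second, $e'(w)$ is linear in $\xi$. By \eqref{split} and \eqref{psi}, the coefficient of $\xi_1$ tends to $(\varphi_w/\varphi_*)'(w)\ne0$. So the second condition fails with probability $O(1/N)$.

Second, $\Pp(\mathcal A_x)\ge|\lambda|^{-\beta N}\exp(-o(N))$. Indeed, the operator norm of $\bT(\varphi_x/\varphi_*)$ is at most the maximum of $|\varphi_x/\varphi_*|$ on the unit circle, and that of $\bT(\psi_x)$ tends to zero by \eqref{psi}. Thus $|e|\le(1+o(1))|\xi|/\sigma_*$, and on $\mathcal A_x$,
\[
\frac{d\Pp}{d\Pp_x}=\sigma_*^N\exp\Big(\frac{|\xi|^2}{2\sigma_*^2}-\frac{|e|^2}2\Big)\ge|\lambda|^{-\beta N}\exp(-o(N)).
\]

Third, $\mathcal A_x$ and $\mathcal A_{x'}$ are disjoint if $|x-x'|\ge N^2|\lambda|^{-N}$. To see this, note that $e(z)$ consists of the first $N$ terms of the series $(\varphi_x/\varphi_*+\psi_x)(z)\,\xi(z)$, and that $|x|^t\le C|\lambda|^{-t}$ for $t\le N$. The series $(\varphi_x/\varphi_*)(z)\xi(z)$ vanishes at $x$ and has coefficients bounded by $C|\xi|$. Its truncation is therefore at most $C|\xi||\lambda|^{-N}$ at $x$. By \eqref{psi}, the part involving $\psi_x$ obeys the same bound. So $|e(x)|\le C\sqrt N|\lambda|^{-N}$ on $\mathcal A_x$. On this event we also have $|e''|\le C\sqrt N$ near $w$, so $|e'(z)-e'(w)|\le1/(2N)$ for $|z-w|\le\eta_N$. On $\mathcal A_x\cap\mathcal A_{x'}$ this gives
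\[
\frac{|x-x'|}{2N}\le|e(x)-e(x')|\le C\sqrt N|\lambda|^{-N},
\]
which proves the third property.

A maximal $N^2|\lambda|^{-N}$-separated subset of the ball has at least $(\eta_N|\lambda|^N/N^2)^\beta$ points. Summing over them,
\[
\Pp(J_\lambda(\tilde\theta_N)\ge c_0)\ge\eta_N^\beta\exp(-o(N)).
\]
Letting $\tau\to0$ proves (b).

Least squares is uniformly consistent by \eqref{crude}, so (b) gives the lower bound in (a). Finally, if all poles are unstable, then $\sum_\lambda J_\lambda^2$ is a positive definite quadratic form in $\tilde\theta-\theta$, by Hermite interpolation. Thus (c) follows from (a) and (b).
\end{proof}

For $p=1$ the rate is $|\lambda|^{-N}$, in agreement with the large deviation rates of \cite{bercu}. It lies between the bound $|\lambda|^{-2N/5}$ of \cite{gr1} and the Cram\'er-Rao rate $|\lambda|^{-2N}$. For higher orders, the moduli of the poles do not determine the rate. Among AR(2) processes with both poles of modulus $r>1$, the variance decays like
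\[
r^{-2N}\ \text{ for a complex pair},\qquad r^{-N}\ \text{ for the poles }\pm r,\qquad r^{-N/2}\ \text{ for a double pole}.
\]

Theorem \ref{thm:unstable} also shows that the exponent in \eqref{upper} must depend on $p$. Take $A=(1-\lambda z)^p$ with $\lambda>1$, and measure errors in the norm $J_\lambda$. Apply \eqref{jet} to an arbitrary $v$, with $e(z)=1$. The coefficients of $P$ are then $O(|s|)$, so $\|v\|=O(N^p\lambda^{-N}|s|)$, and $|s|^2\le\tr\bR_N(v)\le D_N(v)$. Hence $\cD_N(c_0)\ge\lambda^{2N-o(N)}$, while the deviation probability is at least $\lambda^{-N/p-o(N)}$. So $1/(28p^2)$ cannot be replaced by any number larger than $1/(2p)$.

\section{Extensions}
\label{sec:ext}

The proof of Theorem \ref{thm:main}(a) rests on the two conditions in \eqref{hyp}, which can be checked for other models. In both cases below, $\bR_N$, $D_N$ and $\cD_N$ are defined from $\operatorname{cov}(\bX v)$ as before, and the poles are arbitrary.

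\begin{theorem}
\label{thm:ext}
\begin{itemize}
\item[(a)] Add the term $\sum_{j=1}^qb_ju_{t-j}$ to \eqref{ar}, where $u_t=0$ for $t\le0$ and $\{u_t\}_{t\ge1}$ is observed Gaussian white noise of variance $\sigma_u^2>0$, independent of $\{e_t\}$. Let $\Delta$ be the least squares error in all $d=p+q$ parameters, and put $\kappa=(\sum_j|b_j|)^2\sigma_u^2/\sigma^2$. Then, for $N\ge64d^2$,
\[
\Pp(\Delta\in\cK)\le Cd(1+\kappa)^{1/3}\,\cD_N(\cK)^{-1/(28d^2)} .
\]
Theorem \ref{thm:main}(b) holds unchanged, and Corollary \ref{cor:sample} holds with the factor $Cd^2\log(2d(1+\kappa))$.
\item[(b)] In \eqref{ar}, let the $e_t/\sigma$ be i.i.d.\ with zero mean, unit variance and a log-concave density, and suppose that $\E\exp(se_t/\sigma)\le\exp(K^2s^2/2)$ for all $s$. Then, for $N\ge p+1$ and some $c>0$ depending only on $K$,
\[
\Pp(\Delta\in\cK)\le Cp^2\,\cD_N(\cK)^{-c/p^2}.
\]
\end{itemize}
\end{theorem}

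\begin{proof}
(a) The formula for $\ell_v$ and \eqref{laplace} remain valid, and hence so do Proposition \ref{prop:fixed} and the proof of \eqref{lower}. Fact \ref{fact:arx} gives \eqref{hyp} with $\rho=2(1+\kappa)$. Apply \eqref{general}, and then Fact \ref{fact:super} as in the proof of Corollary \ref{cor:sample}. (b) Fact \ref{fact:subg} gives \eqref{hyp} with $\rho=32p^3$ and $\gamma=\gamma(K)$. Apply \eqref{general}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

One determinant characterizes the sample complexity of every Gaussian autoregression started from rest, up to a factor depending only on its order, and least squares achieves this complexity. The variance follows the Cram\'er-Rao bound on the closed stability region. At unstable poles it follows the optimal rate of Theorem \ref{thm:unstable}. The step that makes arbitrary poles tractable is the identity \eqref{identity}.

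We have not determined the best exponent in \eqref{upper}, which lies between $1/(28p^2)$ and $1/(2p)$. Sub-Gaussian noise that is not log-concave, and models with a moving average part, also remain open.

\begin{thebibliography}{99}
\small
\bibitem{gr1} R. A. Gonz\'alez and C. R. Rojas, ``Finite sample deviation and variance bounds for first order autoregressive processes,'' arXiv:1910.08390, 2019.
\bibitem{gr2} R. A. Gonz\'alez and C. R. Rojas, ``A finite-sample deviation bound for stable autoregressive processes,'' in \emph{Proc. L4DC}, 2020, arXiv:1912.08103.
\bibitem{mann} H. B. Mann and A. Wald, ``On the statistical treatment of linear stochastic difference equations,'' \emph{Econometrica}, vol. 11, 1943.
\bibitem{laiwei} T. L. Lai and C. Z. Wei, ``Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters,'' \emph{J. Multivariate Anal.}, vol. 13, 1983.
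\bibitem{chanwei} N. H. Chan and C. Z. Wei, ``Limiting distributions of least squares estimates of unstable autoregressive processes,'' \emph{Ann. Statist.}, vol. 16, 1988.
\bibitem{pm} P. C. B. Phillips and T. Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol. 29, 2013.
\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{Proc. ICML}, 2019.
\bibitem{bercu} B. Bercu, ``On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases,'' \emph{Bernoulli}, vol. 7, 2001.
\bibitem{bt} B. Bercu and A. Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol. 18, 2008.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018.
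\bibitem{jp1} Y. Jedra and A. Proutiere, ``Sample complexity lower bounds for linear system identification,'' in \emph{Proc. IEEE CDC}, 2019, arXiv:1903.10343.
\bibitem{jp2} Y. Jedra and A. Proutiere, ``Finite-time identification of stable linear systems: Optimality of the least-squares estimator,'' in \emph{Proc. IEEE CDC}, 2020.
\bibitem{tutorial} I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' in \emph{Proc. IEEE CDC}, 2023.
\bibitem{faradonbeh} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``Finite time identification in unstable linear systems,'' \emph{Automatica}, vol. 96, 2018.
\bibitem{findley} D. F. Findley and C. Z. Wei, ``AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models,'' \emph{J. Multivariate Anal.}, vol. 83, 2002.
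\bibitem{tu} S. Tu, R. Frostig, and M. Soltanolkotabi, ``Learning from many trajectories,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{zhoutu} Y. Zhou and S. Tu, ``CLT-optimal parameter error bounds for linear system identification,'' arXiv:2604.21270, 2026.
\bibitem{pv} Y. Peres and B. Vir\'ag, ``Zeros of the i.i.d.\ Gaussian power series: a conformally invariant determinantal process,'' \emph{Acta Math.}, vol. 194, 2005.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\bibitem{borchardt} C. W. Borchardt, ``Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function,'' \emph{J. Reine Angew. Math.}, vol. 53, 1857.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
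\bibitem{rv15} M. Rudelson and R. Vershynin, ``Small ball probabilities for linear images of high-dimensional distributions,'' \emph{Int. Math. Res. Not.}, 2015.
\bibitem{rv13} M. Rudelson and R. Vershynin, ``Hanson-Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol. 18, 2013.
\end{thebibliography}

\section{Supplementary material}
\label{sec:supp}

Here we prove the Facts quoted above. We take $\sigma=1$ throughout.

\begin{fact}
\label{fact:super}
The inequalities \eqref{super} hold. The first also holds for the ARX model of Theorem \ref{thm:ext}(a).
\end{fact}

\begin{proof}
The matrix $\bI+\bR_{N+N'}(v)$ is the covariance of $\bX v+\omega$, where $\omega$ is an independent standard Gaussian vector. Its determinant is $D_N(v)$ times the determinant of the conditional covariance of the last $N'$ entries given the first $N$. Conditioning instead on all of $e_t$, $\omega_t$ and $u_t$ for $t\le N$ can only decrease this covariance. By time invariance, it then equals $\bI+\bR_{N'}(v)$. This proves the first inequality.

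For the second, let $f=V/A$. From $V=Af$ and $f_0=0$ we get $|v|^2\le\alpha^2\sum_{t=1}^pf_t^2\le\alpha^2\tr\bR_{p+1}(v)$. Finally, $\det(\bI+\bR)\ge1+\tr\bR$ for $\bR\succeq0$.
\end{proof}

\begin{fact}
\label{fact:turan}
If all poles lie in the closed unit disc and $N\ge100p^2$, then $D_N(v)\ge(1+c_p\,v^\top\bGa_Nv)^{50p}$.
\end{fact}

\begin{proof}
Put $k=50p$, $n=\lfloor N/k\rfloor\ge2p$ and $h=\lfloor n/(2p)\rfloor\ge1$. Then $N\le2kn\le8kph$. By Fact \ref{fact:super}, $D_N(v)\ge(1+v^\top\bGa_nv)^k$. So it suffices to show that $\bGa_N\preceq C_p\bGa_n$.

The coefficients $(f_t)_{t\ge1}$ of $f=V/A$ obey the recurrence with characteristic polynomial $\prod_i(x-\lambda_i)$, where the $\lambda_i$ are the poles. They also obey the recurrence given by its multiple $\prod_i(x^h-\lambda_i^h)$, whose coefficients have absolute sum at most $2^p$. Therefore, for $1\le r\le h$ and $j\ge0$,
\[
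|f_{r+jh}|\le2^{pj}\max_{0\le i<p}|f_{r+ih}| .
\]
Summing the squares over $r$ and over $j\le8kp$ gives $\sum_{t\le N}f_t^2\le C_p\sum_{t\le ph}f_t^2$. Since $ph\le n/2$,
\[
v^\top\bGa_Nv=\sum_{t<N}(N-t)f_t^2\le C_pN\sum_{t\le ph}f_t^2\le C_p\sum_{t<n}(n-t)f_t^2=C_p\,v^\top\bGa_nv. \qedhere
\]
\end{proof}

\begin{fact}
\label{fact:arx}
In the setting of Theorem \ref{thm:ext}(a), $\E\det\bG\ge(2(1+\kappa))^{-d}\det\bGa_N$.
\end{fact}

\begin{proof}
Dividing the input columns of $\bX$ by $\sigma_u$ scales both sides equally, so we do this. The $d\times d$ minors of $\bX$ are homogeneous polynomials in $(e,u/\sigma_u)$. Apply \eqref{hermite} to them, and keep only the monomials of degree $p$ in $e$. This gives
\[
\E\det\bG\ge\E\det\big([\bZ_1\ \bZ_2]^*[\bZ_1\ \bZ_2]\big)=\E\big[\det(\bZ_1^*\bZ_1)\det(\bZ_2^*(\bI-\Pi)\bZ_2)\big].
\]
Here $\bZ_1$ has columns $\bT(z^j/A)\zeta$ for $j\le p$, $\bZ_2$ has columns $\bT(z^j)\zeta'$ for $j\le q$, the vectors $\zeta,\zeta'$ are independent standard complex Gaussian, and $\Pi$ is the orthogonal projection onto the range of $\bZ_1$.

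Condition on $\zeta$. We have $\E\tr(\bZ_2^*\Pi\bZ_2)\le pq$ and $\E\bZ_2^*\bZ_2\succeq(N-q)\bI$. Each entry of $\bZ_2^*\bZ_2$ has variance at most $N$. By Markov's inequality, with probability at least $1/2$,
\[
\bZ_2^*(\bI-\Pi)\bZ_2\succeq(N-q-2q\sqrt N-4pq)\bI\succeq(N/2)\bI .
\]
With $\bGa^e:=\E\bZ_1^*\bZ_1$, Proposition \ref{prop:identity} yields $\E\det\bG\ge\frac12(N/2)^q\det\bGa^e$.

On the other hand, convolution with $(b_j)$ has operator norm at most $\sum_j|b_j|$. So the two diagonal blocks of $\bGa_N$ are at most $(1+\kappa)\bGa^e$ and $N\bI$. Fischer's inequality gives $\det\bGa_N\le(1+\kappa)^pN^q\det\bGa^e$. The claim follows because $q+1\le d$.
\end{proof}

\begin{fact}
\label{fact:subg}
In the setting of Theorem \ref{thm:ext}(b), the conditions \eqref{hyp} hold with $d=p$, $\rho=32p^3$ and some $\gamma>0$ depending only on $K$.
\end{fact}

\begin{proof}
A log-concave density of unit variance is bounded by $1$ \cite[Lemma 5.5]{lv}. A monic polynomial $\pi$ of degree $k\ge1$ satisfies $|\pi|>(4k)^{-k}$ at distance more than $1/(4k)$ from its zeros, and hence outside a set of length $1/2$. So $\E\pi(e_t)^2\ge(32k^2)^{-k}$. Expand a homogeneous polynomial $h=\sum c_\nu x^\nu$ of degree $p$ in products of the monic orthogonal polynomials of $e_t$, and keep the top degree. Since $\nu!\le p^p$,
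\[
\E h(e)^2\ge(32p^2)^{-p}\sum_\nu c_\nu^2\ge(32p^3)^{-p}\,\E|h(\zeta)|^2 .
\]
Using this in place of \eqref{hermite} gives the first condition.

For the second, put $W=v^\top\bG v$ and $L=\E\exp(-W/(2K^2))$, and note that $K\ge1$. Conditioning successively on the past gives $\E\exp(v^\top S/K^2-W/(2K^2))\le1$. The proof of Proposition \ref{prop:fixed} then yields
\[
\Pp(v^\top S\ge W-1)\le\exp(1/2)\,L^{1/2}.
\]
It remains to show that $L\le3D_N(v)^{-2\gamma}$.

Write $W=\sum_is_i^2\chi_i^2$, where $s_1\ge s_2\ge\cdots$ are the singular values of $\bT(V/A)$ and $\chi$ is an orthogonal transformation of $e$. By \cite[Theorem 1.1]{rv15}, a $k$-dimensional orthogonal projection of a vector with independent coordinates, each with density at most $1$, has density at most $C_1^k$, where $C_1\ge1$ is absolute. Put $b=\sqrt{2\pi}KC_1$, and let $k$ be the number of indices with $s_i>b^2$. Keeping only these terms of $W$,
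\[
L\le\prod_{i\le k}\frac b{s_i}\le\prod_{i\le k}(1+s_i^2)^{-1/8}.
\]
The other terms form a quadratic form in $e$ with mean $\mu=\sum_{i>k}s_i^2$. Its matrix has operator norm at most $b^4$ and squared Frobenius norm at most $b^4\mu$. By the Hanson-Wright inequality \cite{rv13}, this form is below $\mu/2$ with probability at most $2\exp(-c_1\mu)$, where $c_1=c_1(K)>0$. Hence, for some $c_2=c_2(K)>0$,
\[
L\le3\exp(-c_2\mu)\le3\prod_{i>k}(1+s_i^2)^{-c_2}.
\]
Since $D_N(v)=\prod_i(1+s_i^2)$, the geometric mean of the two bounds on $L$ completes the proof.
\end{proof}

\end{document}
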